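# SHARP DIMENSION-FREE COMPLEXITY OF BOUNDED RUNS OF THE PROXIMAL POINT ALGORITHM FOR DC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Sampaio and Candido proved that the cluster points of a bounded run of their proximal point algorithm for $f=g-h$ are critical. We determine the worst-case complexity of such runs, with no smoothness or Łojasiewicz assumption. Suppose that the iterates have diameter at most $D$, and that the subgradients of $h$ used by the run have diameter at most $G$, lie in an affine subspace of dimension $r$, and take at most $m\le\infty$ values. For a constant parameter $c$ and $c\eta\le D/2$, the largest possible number of steps with residual at least $\eta$ is, up to absolute constants, $\frac{D}{c\eta}\min\{m,\mu_r(G/\eta)\}$. Here $\mu_r(t)$ grows like $1$, $\sqrt t$, $t/\log^2t$ and $t$ for $r=0$, $1$, $2$ and $r\ge3$. The upper bound is independent of the number of variables. For bounded runs of the approximate algorithm, with parameters bounded away from zero, we show that errors tending to zero give critical cluster points when $r\le2$. For $r=3$, summability of the errors cannot be weakened.

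*Key words:* DC function, Proximal point algorithm, Worst-case complexity, Low-rank nonconvexity, $\epsilon$-subgradient.

## 1. Introduction

We are concerned with the problem

$$\min_{x\in R^n}\ f(x)=g(x)-h(x), \tag{1.1}$$

where $g$ and $h$ are proper, convex and lower semicontinuous (l.s.c.). In many models the number of variables is large, while $h$ depends on only a few linear forms or has only a few affine pieces. Global optimization has long made use of such structure [10]. The question here is what it is worth to a local method which does not know that it is present.

For $\epsilon\ge0$ and $x\in\mathrm{Dom}(h)$, we write $w\in\partial_\epsilon h(x)$ if $h(z)\ge h(x)+\langle w,z-x\rangle-\epsilon$ for all $z$, and we set $\partial=\partial_0$. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\ne\emptyset$. The letter $C$ denotes positive absolute constants, which may change from line to line.

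Sun, Sampaio and Candido [17] introduced the iteration

$$w_k\in\partial h(x_k),\qquad y_k=x_k+c_kw_k,\qquad x_{k+1}=(I+c_k\partial g)^{-1}(y_k). \tag{1.2}$$

We measure its progress by the residual $\rho_k=\|x_{k+1}-x_k\|/c_k$. Their main result is the following.

**Proposition 1.1.** (see [17, Theorems 3.1 and 3.2]) *Let $c_k>c>0$. Then $f(x_{k+1})\le f(x_k)-c_k\rho_k^2$. If $\{x_k\}$ and $\{y_k\}$ are bounded, every cluster point of $\{x_k\}$ is critical.*

Later work obtains convergence of the whole sequence, with rates, for methods of this type under Łojasiewicz inequalities (see [3] [11]). Without such an assumption, the standard estimate for constant $c_k$ is $\min_{k<N}\rho_k=O(N^{-1/2})$, which follows by summing the descent inequality (compare [14]). Abbaszadehpeivasti, de Klerk and Zamani [1], Rotaru, Patrinos and Glineur [16], and Gratton and Toint [8] showed that this exponent is optimal for the DC algorithm. The slow examples in [1] and [8] have one variable, but their iterates travel a distance that tends to infinity with $N$. They therefore leave open the rate for the bounded runs of Proposition 1.1. For the version with $\epsilon_k$-subgradients, Moudafi and Maingé [12] proved that cluster points are critical when $\sum\epsilon_k<\infty$.

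We describe a bounded run by numbers $D,G>0$, $r\in\{0,1,\dots\}$ and $m\in\{1,2,\dots,\infty\}$.

**(H)** *For all $i,j$ we have $\|x_i-x_j\|\le D$ and $\|w_i-w_j\|\le G$. The vectors $w_k$ lie in an affine subspace of dimension at most $r$ and take at most $m$ distinct values.*

Every bounded run in Proposition 1.1 satisfies (H) for some $D$ and $G$, with $r=n$ and $m=\infty$. For $t\ge0$ put

$$\mu_0(t)=1,\quad \mu_1(t)=1+\sqrt t,\quad \mu_2(t)=1+\frac{t}{\log^2(8+t)},\quad \mu_r(t)=1+t\ \ (r\ge3).$$

These functions are nondecreasing, and $\mu_r(\lambda t)\le\lambda\mu_r(t)$ for $\lambda\ge1$. Our main theorem states that under (H), for arbitrary $c_k>0$ and every $\eta>0$,

$$\sum_{k:\ \rho_k\ge\eta}c_k\ \le\ C\,\frac D\eta\,\min\Big\{m,\ \mu_r\Big(\frac G\eta\Big)\Big\}. \tag{1.3}$$

For $c_k\equiv c$ and $c\eta\le D/2$, polyhedral examples in at most four variables attain this bound up to an absolute constant, for all values of $c,D,G,\eta,r,m$. In particular, for fixed $c,D,G$ and $m=\infty$, the worst case over runs satisfying (H) has the following exact order as $N\to\infty$.

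| | $r=0$ | $r=1$ | $r=2$ | $r\ge3$ |
|---|---|---|---|---|
| $\min_{k<N}\rho_k$ | $N^{-1}$ | $N^{-2/3}$ | $N^{-1/2}(\log N)^{-1}$ | $N^{-1/2}$ |

The first column is the classical convex rate (see [9]), and the upper bound in the last column is the standard one. To our knowledge the two middle columns, the joint law (1.3), and its sharpness for bounded nonconvex runs are new. For the approximate algorithm, under (H) and $\inf c_k>0$, we replace $\sum\epsilon_k<\infty$ by $\epsilon_k\to0$ when $r\le2$ or $m<\infty$. We also show that no nonsummable error sequence can be allowed when $r=3$ and $m=\infty$.

The geometry behind these results is related to Sard's theorem. That theorem holds in the plane for $C^{1,1}$ functions (Bates [4]) and for DC functions (Pavlica and Zajíček [13]), and Yomdin [19] initiated the counting of near-critical values. Our examples use Whitney's idea [18] of a fractal arc along which a function changes although its gradient is small. Ríos-Zertuche [15] applied that idea to the subgradient method. Controlling an inexact method through near-critical values is also an established technique; see [5] for semialgebraic functions. A different notion of low rank, concerning the whole objective, is used in [6]. Here $g$ is arbitrary.

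The paper proceeds as follows. Section 2 gives two inequalities and states the algorithm. Section 3 proves (1.3) and its sharpness, using two geometric theorems that are proved independently in Section 4. Section 5 treats the approximate algorithm, and Section 6 contains applications.

## 2. The Descent Method and Two Basic Inequalities

We first examine a single step. Errors are included so that the same lemmas serve in Section 5. Let $x\in\mathrm{Dom}(g)$, $c>0$ and $\epsilon\ge0$, and suppose that

$$w\in\partial_\epsilon h(x),\qquad u:=w+\frac{x-x^+}{c}\in\partial_\epsilon g(x^+). \tag{2.1}$$

Put $\rho=\|x^+-x\|/c=\|u-w\|$. The first lemma is the usual descent inequality, together with a certificate of approximate criticality.

**Lemma 2.1.** *The number $\Delta=f(x)-f(x^+)-c\rho^2+2\epsilon$ is nonnegative, and $u\in\partial_\Delta g(x)$.*

*Proof.* We have

$$\langle u,x-x^+\rangle=\langle w,x-x^+\rangle+c\rho^2\ge h(x)-h(x^+)-\epsilon+c\rho^2 .$$

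Hence, for every $z$,

$$g(z)\ge g(x^+)+\langle u,z-x^+\rangle-\epsilon\ge g(x)+\langle u,z-x\rangle-\Delta .$$

Taking $z=x$ gives $\Delta\ge0$. $\square$

The second lemma says that after a step with small residual, a substantial further decrease of $f$ requires a change in the subgradient of $h$.

**Lemma 2.2.** *If $z\in\mathrm{Dom}(g)$ and $v\in\partial_{\epsilon'}h(z)$, then*

$$f(x^+)-f(z)\le\langle v-w,z-x\rangle+\rho\|z-x^+\|+2\epsilon+\epsilon'. \tag{2.2}$$

*Proof.* Add the three inequalities

$$\begin{aligned}
g(x^+)-g(z)&\le\langle w,x^+-z\rangle+\rho\|z-x^+\|+\epsilon,\\
h(x)-h(x^+)&\le\langle w,x-x^+\rangle+\epsilon,\\
h(z)-h(x)&\le\langle v,z-x\rangle+\epsilon'. \qquad\square
\end{aligned}$$

**Algorithm 2.3.** *(Proximal Point Algorithm [17])*

Step 1. Choose $x_0\in\mathrm{Dom}(g)$ and put $k=0$.

Step 2. Choose $c_k>0$ and $w_k\in\partial h(x_k)$, and put $y_k=x_k+c_kw_k$.

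Step 3. Put $x_{k+1}=(I+c_k\partial g)^{-1}(y_k)$, increase $k$ by one, and go to Step 2.

**Remarks.**

1. We consider runs for which Step 2 is always possible, so every $f(x_k)$ is finite. The stopping test of [17] is $\rho_k=0$, and it implies that $x_k$ is critical. A run that stops can be continued by repeating its last step.

2. If $h(x)=h_0(Ax)+\langle b,x\rangle$, every $\epsilon$-subgradient of $h$ lies in $b+\mathrm{range}(A^T)$. To see this, apply the defining inequality along lines parallel to $\ker A$. Thus one may take $r=\mathrm{rank}\,A$ in (H).

3. If $h$ is a maximum of $m$ affine functions and $w_k$ is always the slope of an active one, the $w_k$ take at most $m$ values.

## 3. Complexity of the Algorithm

Let $\sigma>0$. We call indices $k_1,\dots,k_M$ a *$\sigma$-chain* if

$$\langle w_{k_i}-w_{k_j},\,x_{k_i}-x_{k_j}\rangle\ge\sigma|i-j|\qquad(1\le i,j\le M).$$

We first bound the length of a chain, and then show that a slow run contains a long one.

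**Lemma 3.1.** *For any sequences $\{x_k\}$, $\{w_k\}$ satisfying (H), a $\sigma$-chain has length $M\le C\min\{m,\mu_r(DG/\sigma)\}$.*

*Proof.* The vectors $w_{k_i}$ are distinct, so $M\le m$. Let $\Pi$ be the orthogonal projection onto the span of the differences $w_i-w_j$, a space of dimension at most $r$. Put

$$q_i=\frac12\sqrt{\frac{DG}{\sigma}}\ \Pi\Big(\frac{x_{k_i}}D+\frac{w_{k_i}}G\Big).$$

The inequality $\|a+b\|^2\ge4\langle a,b\rangle$ and (H) give $|i-j|\le\|q_i-q_j\|^2\le DG/\sigma$. Theorem 4.1 below now yields $M\le C\mu_r(DG/\sigma)$. $\square$

**Theorem 3.2.** *Let $g,h$ be proper l.s.c. convex functions on $R^n$. Every run of Algorithm 2.3 that satisfies (H) obeys*

$$\sum_{k:\ \rho_k\ge\eta}c_k\le C\,\frac D\eta\,\min\{m,\mu_r(G/\eta)\}\qquad\text{for all }\eta>0.$$

*In particular, if $c_k\ge c>0$, at most $C\frac{D}{c\eta}\min\{m,\mu_r(G/\eta)\}$ steps have $\rho_k\ge\eta$.*

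*Proof.* Lemmas 2.1 and 2.2 with zero errors give, for $i<j$,

$$\sum_{i<k<j}c_k\rho_k^2\le f(x_{i+1})-f(x_j)\le\langle w_j-w_i,x_j-x_i\rangle+\rho_iD. \tag{3.1}$$

Fix $s>0$ and suppose that $K=\{k:\ s\le\rho_k<2s\}$ is nonempty. For $k\in K$ we have $c_k=\|x_{k+1}-x_k\|/\rho_k\le D/s$. Let $k_1=\min K$. Given $k_i$, let $k_{i+1}$ be the least $l\in K$, if there is one, such that

$$\sum_{k\in K,\ k_i<k<l}c_k\ge\frac{3D}s .$$

For $i<j$, inequality (3.1) gives

$$\langle w_{k_j}-w_{k_i},x_{k_j}-x_{k_i}\rangle\ge3sD(j-i)-2sD\ge sD(j-i).$$

Thus the selected indices form an $sD$-chain. By Lemma 3.1 the selection ends after $M\le C\min\{m,\mu_r(G/s)\}$ indices. Put $k_{M+1}=\infty$.

Let $l\in K$ with $k_i\le l<k_{i+1}$. The indices of $K$ strictly between $k_i$ and $l$ contribute less than $3D/s$ to $\sum c_k$, and each endpoint contributes at most $D/s$. So the sum of $c_k$ over $K\cap[k_i,k_{i+1})$ is at most $5D/s$, and

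$$\sum_{k\in K}c_k\le\frac{5DM}{s}\le C\,\frac Ds\min\{m,\mu_r(G/s)\}.$$

Sum this over $s=\eta,2\eta,4\eta,\dots$, using that $\mu_r$ is nondecreasing. $\square$

We next show that the dependence on every parameter is correct. Since $\mu_r=\mu_3$ for $r\ge3$, it suffices to treat $r\le3$.

**Theorem 3.3.** *Let $r\in\{0,1,2,3\}$, $m\in\{1,2,\dots,\infty\}$, and $c,D,G,\eta>0$ with $c\eta\le D/2$. There are polyhedral convex functions $g,h$ on $R^{r+1}$ and a point $x_0\in\mathrm{Dom}(g)$ with the following properties.*

- *$\mathrm{Dom}(g)$ has diameter at most $D$.*
- *$h$ is a maximum of at most $m$ affine functions, whose slopes lie in $R^r\times\{0\}$ and form a set of diameter at most $G$.*
- *With $c_k\equiv c$, the first $N$ steps of Algorithm 2.3 are uniquely determined and have $\rho_k\ge\eta$, where*

$$N\ge\frac1C\,\frac{D}{c\eta}\min\{m,\mu_r(G/\eta)\}.$$

*If the run is continued with active slopes of $h$, it satisfies (H).*

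*Proof.* Let $\kappa$ be the constant of Theorem 4.2. Put $t=\kappa G/(320\eta)$ and $T=\lfloor D/(2c\eta)\rfloor$, so that

$$\frac{D}{4c\eta}\le T\le\frac{D}{2c\eta}.$$

If $r=0$ or $t<1$, then $\mu_r(G/\eta)\le C$. In this case take a unit vector $e$, let $h=0$, and let $g(x)=-\eta\langle e,x\rangle$ on the segment $[0,De]$ and $g=+\infty$ elsewhere. The run from $0$ makes at least $T$ steps with $\rho_k=\eta$, as required. From now on let $r\ge1$ and $t\ge1$.

*The iterates.* Take the lattice path $p_0,\dots,p_L$ of Theorem 4.2, truncated to $m$ edges if it is longer. Then $L\ge C^{-1}\min\{m,\mu_r(G/\eta)\}$. Put $\alpha=D/(2\sqrt t)$ and $\beta=G/\sqrt t$, and define

$$X_i=(\alpha p_i,0)\ \text{ for even }i,\qquad X_i=(\alpha p_i,D/2)\ \text{ for odd }i.$$

These points have diameter at most $D$, and consecutive ones are at a common distance $\ell\in[D/2,D]$. Let $p(\theta)$ and $X(\theta)$, $0\le\theta\le L$, be the piecewise linear interpolations. Set $N=LT$ and $x_k=X(k/T)$ for $0\le k\le N$. Every step has length $\delta=\ell/T\ge c\eta$, and $N$ has the required size.

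*The function $h$.* For $0\le i<L$ let $b_i=p(i+\frac12)$ and

$$a_i(\xi,\zeta)=\beta\langle b_i,\xi\rangle-\tfrac12\alpha\beta\|b_i\|^2,\qquad(\xi,\zeta)\in R^r\times R.$$

The slopes $(\beta b_i,0)$ have diameter at most $G$. We claim that for all $i,j$ and $\theta\in[j,j+1]$,

$$a_j(X(\theta))-a_i(X(\theta))\ge8D\eta\lambda,\qquad\text{where }\lambda=\mathrm{dist}(\theta,[i,i+1]). \tag{3.2}$$

With $p=p(\theta)$, the left side equals $\frac12\alpha\beta(\|p-b_i\|^2-\|p-b_j\|^2)$, and $\frac12\alpha\beta=80D\eta/\kappa$. It is therefore enough to show that the difference of squares is at least $\kappa\lambda/10$. This is trivial for $i=j$.

If $|i-j|=1$, the two edges meet at an angle $\pi/2$ or $\pi$. The difference is then at least $\frac14+\lambda^2-(\frac12-\lambda)^2=\lambda$.

If $|i-j|\ge2$, the two lattice edges are disjoint, so $\|p-b_i\|\ge1$. Also $\|p-b_j\|\le\frac12$ and $\|p_j-p_i\|\le\|p-b_i\|+\frac32\le\frac52\|p-b_i\|$. The difference is then at least

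$$\tfrac34\|p-b_i\|^2\ge\tfrac3{25}\kappa|i-j|\ge\kappa\lambda/10 .$$

This proves (3.2).

For $k<N$ let $i(k)=\lfloor k/T\rfloor$, and let $w_k$ be the slope of $a_{i(k)}$. By (3.2), $a_{i(k)}(x_k)\ge a_i(x_k)$ for all $i$, with strict inequality for $i>i(k)$. Hence, for small $\tau>0$, the function $h=\max_i(a_i+i\tau)$ is differentiable at each $x_k$ with $k<N$, and $\nabla h(x_k)=w_k$.

*The function $g$.* Put $\gamma_j=\max_ia_i(x_j)-j\delta^2/c$ for $0\le j\le N$. For $k<N$ define the affine function

$$l_k(x)=a_{i(k)}(x)-\frac{(k+1)\delta^2+\langle x_{k+1}-x_k,\,x-x_{k+1}\rangle}{c}.$$

Then $l_k(x_{k+1})=\gamma_{k+1}$ by (3.2). For any $j$,

$$\gamma_j-l_k(x_j)=\Big[\max_ia_i(x_j)-a_{i(k)}(x_j)\Big]+\frac1c\Big[\langle x_{k+1}-x_k,x_j-x_{k+1}\rangle-(j-k-1)\delta^2\Big].$$

Let $\lambda=\mathrm{dist}(j/T,[i(k),i(k)+1])$. The first bracket is at least $8D\eta\lambda$. The second vanishes when $\lambda=0$ and changes by at most $2\delta^2$ when $j$ changes by one, so it is at least $-2\delta^2T\lambda$. Since $2\delta^2T/c=2\ell^2/(cT)\le8D\eta$, we obtain $l_k(x_j)\le\gamma_j$.

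Let $g=\max_kl_k$ on the convex hull of $x_0,\dots,x_N$, and $g=+\infty$ elsewhere. We have shown that $l_k$ is active at $x_{k+1}$. Thus $w_k+(x_k-x_{k+1})/c\in\partial g(x_{k+1})$, which is Step 3 of the algorithm. $\square$

**Remark.** Theorem 3.2 needs the structure of the $w_k$ only up to accuracy $\eta$. Its proof uses $\sigma$-chains with $\sigma\ge\eta D$, whose subgradients are at mutual distance at least $\eta$. So $m$ may be replaced by the largest number of $w_k$ at mutual distance at least $\eta$. It is also enough that the $w_k$ lie within $\eta/4$ of an affine subspace of dimension $r$. Indeed, projecting onto its direction space changes the inner products by at most $\eta D/2$ and leaves a $(\sigma/2)$-chain.

## 4. Point Sequences with Square-Root Separation

This section proves the two geometric facts used above. It does not depend on the rest of the paper.

**Theorem 4.1.** *If $q_1,\dots,q_M\in R^r$ satisfy $|i-j|\le\|q_i-q_j\|^2\le t$ for all $i,j$, then $M\le C\mu_r(t)$.*

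*Proof.* In every dimension $M-1\le\|q_M-q_1\|^2\le t$. If $r=0$ then $M=1$. If $r=1$, the points are at mutual distance at least $1$ in an interval of length $\sqrt t$, so $M\le1+\sqrt t$. It remains to treat $r=2$ and $M\ge2$. We use the Gagliardo–Nirenberg inequality (see [7]): every compactly supported Lipschitz function $\psi$ on $R^2$ satisfies

$$\|\psi\|_{L^2}\le\|\nabla\psi\|_{L^1}. \tag{4.1}$$

*An extension of the index to the plane.* Define

$$d(z)=\min_i\|z-q_i\|,\qquad F(z)=\min_i\{i+2\|z-q_i\|^2\}.$$

The function $F$ is locally Lipschitz. Let $i$ attain the minimum in $F(z)$, let $j$ attain that in $d=d(z)$, and put $s=\|z-q_i\|$. Then

$$2(s^2-d^2)\le j-i\le\|q_i-q_j\|^2\le(s+d)^2,$$

so $s\le3d$. Where $F$ is differentiable its gradient is $4(z-q_i)$. Therefore

$$\|\nabla F\|\le12d\quad\text{almost everywhere}. \tag{4.2}$$

If $\|z-q_j\|<\frac14$, then $\|z-q_i\|\ge\frac34\sqrt{|i-j|}$ for all $i$, and hence

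$$j\le F(z)<j+\tfrac18. \tag{4.3}$$

*An inequality at each scale.* Choose $J$ with $4^J\le M<4^{J+1}$. For $0\le j\le J$, divide $[1,1+4^J)$ into consecutive half-open intervals of length $4^j$, called intervals of generation $j$. For such an interval $I$ put

$$E(I)=\{z:\ F(z)\in I,\ d(z)<2^j\}.$$

Let $A_j$ be the minimum of $4^{-j}\,\mathrm{area}\,E(I)$ over generation $j$. By (4.3), $A_0\ge\pi/16$.

Let $I$ be of generation $j\ge1$, and set

$$\psi(z)=\min\big\{\mathrm{dist}(F(z),R\setminus I),\ 2^j\max(2^j-d(z),0)\big\}.$$

This is a compactly supported Lipschitz function that vanishes outside $E(I)$. Almost everywhere, the gradient of the first entry has norm at most $12d$ by (4.2), and that of the second has norm at most $2^j$. The first entry never exceeds $4^j/2$, so the second can attain the minimum only where $2^j\le2d$. Hence $\|\nabla\psi\|\le12d$ almost everywhere on $E(I)$, and $\nabla\psi=0$ almost everywhere outside it.

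Let $I'$ be the second of the four subintervals of $I$ of generation $j-1$. On $E(I')$ we have $\psi\ge4^{j-1}$, so $\|\psi\|_{L^2}\ge8^{j-1}\sqrt{A_{j-1}}$. Now (4.1) gives

$$\int_{E(I)}2^{-j}d(z)\,dz\ge\frac{4^j}{96}\sqrt{A_{j-1}}. \tag{4.4}$$

*Summation over scales.* Let $I^*$ be of generation $i\ge1$. For each $j\le i$, the $4^{i-j}$ sets $E(I)$ with $I\subset I^*$ of generation $j$ are disjoint subsets of $E(I^*)\cap\{d<2^j\}$. Sum (4.4) over these intervals and over $j=1,\dots,i$. Since $\sum_{j\ge1:\,2^j>d}2^{-j}d\le2$, we get

$$A_i\ge\frac1{192}\sum_{j=0}^{i-1}\sqrt{A_j}.$$

By induction $\sqrt{A_i}\ge(i+1)/768$, because $\sum_{j<i}(j+1)\ge(i+1)^2/4$ for $i\ge1$.

Finally, $4^J\le M\le2t$, so $E([1,1+4^J))$ lies in the disc of radius $3\sqrt t$ about $q_1$. Thus $4^J(J+1)^2\le Ct$, and consequently $M\log^2M\le Ct$. If $M\ge\sqrt{8+t}$, this gives $M\le Ct/\log^2(8+t)$. Otherwise $M<\sqrt{8+t}\le C\mu_2(t)$. $\square$

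The bound is attained, up to constants, by lattice paths. For $r=2,3$ we use Peano's curve with gaps inserted between its blocks.

**Theorem 4.2.** *There is an absolute constant $\kappa\in(0,1]$ such that for $r\in\{1,2,3\}$ and $t\ge1$ there are $p_0,\dots,p_L\in Z^r$ with $L\ge\kappa\mu_r(t)$ and*

$$\|p_{i+1}-p_i\|=1,\qquad\kappa|i-j|\le\|p_i-p_j\|^2\le t.$$

*Proof.* For $r=1$ take $p_i=i$ and $L=\lfloor\sqrt t\rfloor$. Let $r\in\{2,3\}$. We construct lattice paths $P_j$ with $L_j$ edges in cubes $[0,S_j]^r$, each running from $0$ to the opposite corner. Let $S_0=1$, and let $P_0$ be a shortest such path.

Given $P_j$, put $s_j=\lceil3^{rj/2}\rceil$ and consider the cubes

$$Q_a=(S_j+s_j)a+[0,S_j]^r,\qquad a\in\{0,1,2\}^r.$$

For $r=2$ order the labels as $00,10,20,21,11,01,02,12,22$. For $r=3$ follow this order in the layer $a_3=0$, its reverse in the layer $a_3=1$, and the original order in the layer $a_3=2$. The successor $a'$ of $a$ then differs from it in a single coordinate $i$, and $a_i'-a_i=(-1)^{\sum_{l\ne i}a_l}$.

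Place a copy of $P_j$ in each $Q_a$, reflected in coordinate $i$ exactly when $\sum_{l\ne i}a_l$ is odd. Suppose that $a$ and its successor $a'$ differ in coordinate $i$. In that coordinate both copies run in the direction from $Q_a$ to $Q_{a'}$, and in every other coordinate they run in opposite directions. The end of the first copy is therefore joined to the start of the second by a segment of length $s_j$, perpendicular to the facing sides. The copies and these segments form $P_{j+1}$, and

$$S_{j+1}=3S_j+2s_j,\qquad L_{j+1}=3^rL_j+(3^r-1)s_j.$$

These recursions give $3^{rj}\le L_j\le C3^{rj}$, $S_j\ge s_j/C$, and

$$S_j\le C(j+1)3^j\ \ (r=2),\qquad S_j\le C3^{3j/2}\ \ (r=3). \tag{4.5}$$

In particular there is $\kappa_0\in(0,1]$ with $\min(S_j,s_j)^2\ge\kappa_0L_{j+1}$ for all $j$.

We show by induction that the squared distance between two vertices of $P_j$ is at least $\kappa_0$ times the number of edges between them. This is clear for $P_0$. In $P_{j+1}$ it holds for two vertices of the same copy or of the same joining segment.

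Every cube and joining segment is a product of intervals, possibly degenerate, whose endpoints lie in a set with consecutive gaps $S_j$ and $s_j$. Two disjoint pieces are therefore at distance at least $\min(S_j,s_j)$, and the choice of $\kappa_0$ settles that case. Two distinct pieces meet only when one is a cube and the other is a segment attached to it at a corner $v$. For $p$ in the cube and $q$ on the segment, $\|p-q\|^2\ge\|p-v\|^2+\|v-q\|^2$. Adding the two known estimates completes the induction.

If $t<r$, a single edge proves the theorem. Otherwise take the largest $j$ with $rS_j^2\le t$. By (4.5), $\mu_r(t)\le\mu_r(rS_{j+1}^2)\le C3^{rj}\le CL_j$, so $P_j$ has the required properties. $\square$

## 5. The Approximate Version of the Algorithm

We now allow errors in both steps, as in [17, Section 5] and [12].

**Algorithm 5.1.** *(Approximate Proximal Point Algorithm)*

Step 1. Choose $x_0\in\mathrm{Dom}(g)$, $c>0$ and tolerances $\epsilon_k\ge0$. Put $k=0$.

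Step 2. Choose $c_k\ge c$ and $w_k\in\partial_{\epsilon_k}h(x_k)$, and put $y_k=x_k+c_kw_k$.

Step 3. Find $x_{k+1}$ such that $u_k:=(y_k-x_{k+1})/c_k\in\partial_{\epsilon_k}g(x_{k+1})$. Increase $k$ by one and go to Step 2.

The objective may now increase. The steps at which it does so produce chains, and this limits its oscillation.

**Theorem 5.2.** *Let a run of Algorithm 5.1 satisfy (H), and let $\epsilon>0$ be such that $\epsilon_k\le\epsilon$ for all large $k$. Put $\sigma=D\sqrt{2\epsilon/c}+3\epsilon$. Then $\{f(x_k)\}$ is bounded and*

$$\Omega:=\limsup f(x_k)-\liminf f(x_k)\le C\sigma\min\{m,\mu_r(DG/\sigma)\}. \tag{5.1}$$

*At every cluster point $\bar x$ there are $\bar u\in\partial_{\Omega+2\epsilon}g(\bar x)$ and $\bar w\in\partial_\epsilon h(\bar x)$ with $c\|\bar u-\bar w\|^2\le\Omega+2\epsilon$.*

*Proof.* After discarding finitely many steps we may assume that $\epsilon_k\le\epsilon$ for all $k$. By Lemma 2.2, for all $i,j$,

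$$f(x_{i+1})-f(x_j)\le\langle w_j-w_i,x_j-x_i\rangle+\rho_iD+3\epsilon. \tag{5.2}$$

The right side is at most $DG+D^2/c+3\epsilon$, so $\{f(x_k)\}$ is bounded. By Lemma 2.1, $u_k\in\partial_{\Delta_k}g(x_k)$, where $\Delta_k\ge0$ and

$$\Delta_k+c_k\rho_k^2=f(x_k)-f(x_{k+1})+2\epsilon_k. \tag{5.3}$$

Suppose that $\Omega>0$, and let $M=\lceil\Omega/(2\sigma)\rceil$. Choose levels $t_1<\dots<t_M$, spaced $2\sigma$ apart, strictly between the lower and upper limits of $f(x_k)$. For each $i$ there is an index $k_i$ with $f(x_{k_i})\le t_i<f(x_{k_i+1})$. By (5.3), $\rho_{k_i}\le\sqrt{2\epsilon/c}$. For $i>j$, (5.2) gives

$$2\sigma(i-j)\le f(x_{k_i+1})-f(x_{k_j})\le\langle w_{k_j}-w_{k_i},x_{k_j}-x_{k_i}\rangle+\sigma .$$

Hence $k_1,\dots,k_M$ is a $\sigma$-chain, and Lemma 3.1 proves (5.1).

By (5.3), both $\Delta_k$ and $c\|u_k-w_k\|^2$ have upper limit at most $\Omega+2\epsilon$. Pass to a subsequence along which $(x_k,u_k,w_k)\to(\bar x,\bar u,\bar w)$. Since $g$ and $h$ are l.s.c., the inequalities defining $u_k\in\partial_{\Delta_k}g(x_k)$ and $w_k\in\partial_{\epsilon_k}h(x_k)$ pass to the limit. This proves the last assertion. $\square$

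**Theorem 5.3.** *Let a run of Algorithm 5.1 satisfy (H) with $r\le2$ or $m<\infty$. If $\epsilon_k\to0$, then $\{f(x_k)\}$ converges, $\rho_k\to0$, and every cluster point of $\{x_k\}$ is critical.*

*Proof.* Inequality (5.1) holds for every $\epsilon>0$. Its right side tends to zero with $\epsilon$ when $r\le2$ or $m<\infty$, so $\Omega=0$. By (5.3), $\Delta_k\to0$ and $\rho_k=\|u_k-w_k\|\to0$. The passage to the limit above now gives $\bar u=\bar w\in\partial g(\bar x)\cap\partial h(\bar x)$. $\square$

If $\sum\epsilon_k<\infty$, then $f(x_k)+2\sum_{j\ge k}\epsilon_j$ is nonincreasing, so $\Omega=0$ for every $r$. The same proof then recovers Proposition 1.1 and the criticality result of [12]. The next theorem shows that summability is exactly what is needed when $r=3$ and $m=\infty$.

We use a theorem of Assouad [2]: there are a map $\gamma:[0,1]\to R^3$ and a constant $A\ge1$ such that

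$$A^{-1}|\theta-\theta'|\le\|\gamma(\theta)-\gamma(\theta')\|^2\le A|\theta-\theta'|\qquad\text{for all }\theta,\theta'. \tag{5.4}$$

**Theorem 5.4.** *There are finite convex functions $g,h$ on $R^3$, for which $0$ is not critical, with the following property. For every sequence $\epsilon_k\ge0$ with $\sum\epsilon_k=\infty$, Algorithm 5.1 with $c_k\equiv1$ has a run in which $\{x_k\}$ and $\{y_k\}$ are bounded and $x_k=0$ infinitely often.*

*Proof.* Let $e,e'$ be orthonormal. Restrict $\gamma$ to the subarc between two points that realize its diameter. After a similarity, an affine change of parameter and a change of $A$, we may assume that (5.4) holds, that $\gamma(0)=e+5e'$ and $\gamma(1)=-e+5e'$, and that the arc has diameter $2$. Its points $p$ then satisfy $|\langle p,e\rangle|\le1$ and $\langle p,e'\rangle\ge3$.

Let $J_+$ be the broken line through $e$, $2e$, $2e+5e'$, $e+5e'$, and let $J_-$ be the same line with $e$ replaced by $-e$. Together with the arc they form a curve $P$ from $e$ to $-e$, on which $\|p\|\ge1$. Define $\varphi=0$ on $J_+$, $\varphi(\gamma(\theta))=2\theta$, and $\varphi=2$ on $J_-$. There is $K\ge2$ such that

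$$|\varphi(p)-\varphi(q)|\le\tfrac K2\|p-q\|^2\qquad(p,q\in P). \tag{5.5}$$

For two points of the arc this follows from (5.4). If $q$ is on the arc and $p$ is on the segment of $J_+$ ending at $\gamma(0)$, it follows from $\|p-q\|\ge\|\gamma(0)-q\|$, and the same argument applies at $\gamma(1)$. All other pairs with different values of $\varphi$ are at distance at least $1$.

Define

$$l_p(x)=K\langle p,x\rangle-\tfrac K2\|p\|^2+\varphi(p),\qquad l(x)=\tfrac K2+1-\langle e,x\rangle,$$

$$g=\max\Big\{l,\ \sup_{p\in P}l_p\Big\},\qquad h(x)=\tfrac K2\max\{\|x\|^2,1\}.$$

By (5.5), $l_q(p)\le l_p(p)$ for $p,q\in P$. We also have $l(p)\le l_p(p)$, because

$$1-\langle e,p\rangle\le\varphi(p)+\|p\|^2-1 .$$

Indeed, on $J_+$ the left side is nonpositive. Elsewhere it is at most $1+\|p\|$, and either $\|p\|\ge3$ or $\varphi(p)=2$. Hence $Kp\in\partial g(p)$ for all $p\in P$. Since $l(e)=l_e(e)$, we also have $-e\in\partial g(e)$. Finally $\sup_pl_p(0)\le1<l(0)$, so $g=l$ near $0$. Thus $\partial g(0)=\{-e\}$ and $\partial h(0)=\{0\}$, and $0$ is not critical.

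With $w=0$, the moves $-e\to0$ and $0\to e$ are exact steps. To move from $p\in P$ to $q\in P$, take $w=(K+1)q-p$. Then $p+w-q=Kq\in\partial g(q)$. Since $h\ge\frac K2\|\cdot\|^2$ with equality at $p$, we have $w\in\partial_\epsilon h(p)$ whenever

$$\epsilon\ge\frac{\|w-Kp\|^2}{2K}=\frac{(K+1)^2}{2K}\|q-p\|^2.$$

The curve $P$ has a parametrization on $[0,1]$ that satisfies the upper bound in (5.4) with some constant. At iteration $k$ we may therefore advance this parameter by a fixed positive multiple of $\epsilon_k$, or to its end if that is nearer. As $\sum\epsilon_k=\infty$, a run at $e$ reaches $-e$ in finitely many steps. It then moves to $0$, returns to $e$, and repeats. The points $x_k$ and $y_k$ stay bounded. $\square$

With a constant tolerance $\epsilon_k\equiv\epsilon>0$, this run is bounded and does not converge. So the convergence of the whole sequence asserted in [17, Theorem 5.5] needs further hypotheses. Theorem 5.2 gives a statement that is valid for constant errors.

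## 6. Some Applications

### 6.1. Concave and Multiplicative Programming

Let $S\subset R^n$ be nonempty, compact and convex, let $x_0\in S$, and let $c_k\equiv c$. To maximize $h(x)=h_0(Ax)+\langle b,x\rangle$ over $S$, with $h_0$ finite and convex, take $g$ to be the indicator function of $S$. Algorithm 2.3 becomes $x_{k+1}=\mathrm{Proj}_S(x_k+cw_k)$, as in [17], and (H) holds with $r=\mathrm{rank}\,A$. The least of the first $N$ residuals is $O(N^{-2/3})$ for rank one and $O(N^{-1/2}/\log N)$ for rank two.

Next consider minimizing $g_0(x)+\langle a,x\rangle\langle b,x\rangle$ over $S$, with $g_0$ finite and convex. Take $g=g_0+\frac14\langle a+b,\cdot\rangle^2$ on $S$, $g=+\infty$ elsewhere, and $h=\frac14\langle a-b,\cdot\rangle^2$. Then $r=1$, and the subgradients have diameter at most $\frac12\|a-b\|^2D$, where $D$ is the diameter of $S$. The number of steps with $\rho_k\ge\eta$ is at most

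$$C\,\frac{D}{c\eta}\Big(1+\|a-b\|\sqrt{D/\eta}\Big),$$

independently of $g_0$ and $n$.

### 6.2. The DC Algorithm without a Proximal Term

The classical DC algorithm [14] chooses $w_k\in\partial h(x_k)$ and then $x_{k+1}$ with $w_k\in\partial g(x_{k+1})$. For nonsmooth problems its progress is measured by

$$T_k=g(x_k)-g(x_{k+1})-\langle w_k,x_k-x_{k+1}\rangle\ge0,$$

and $\min_{k<N}T_k=O(1/N)$ is proved in [1].

Suppose that $x_0\in\mathrm{Dom}(g)$ and that (H) holds. We have $T_k\le f(x_k)-f(x_{k+1})$, and the proof of Lemma 2.2 applies with $u=w$ and $\rho=0$. Hence

$$\sum_{i<k<j}T_k\le\langle w_j-w_i,x_j-x_i\rangle\qquad(i<j).$$

Given $\tau>0$, taking every second index among those with $T_k\ge\tau$ produces a $\tau$-chain. By Lemma 3.1 there are at most $C\min\{m,\mu_r(DG/\tau)\}$ such indices. For bounded runs the rate thus improves to $O(N^{-2})$ when $r=1$ and to $O(1/(N\log^2N))$ when $r=2$.

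## 7. Conclusion

For bounded runs with constant parameter $c$ and $c\eta\le D/2$, the worst-case complexity of the proximal point algorithm for DC functions is, up to absolute constants, the convex complexity $D/(c\eta)$ multiplied by $\min\{m,\mu_r(G/\eta)\}$. The second factor depends only on the subgradients of $h$ and the accuracy. When their number is unrestricted, the usual order $\eta^{-2}$ improves exactly when $r\le2$. The same threshold decides whether errors that merely tend to zero guarantee critical cluster points. Our lower bounds concern Algorithm 2.3 and do not exclude faster methods with the same oracles, and we do not claim that the estimate (5.1) for persistent errors is sharp.

## References

[1] H. Abbaszadehpeivasti, E. de Klerk and M. Zamani, On the rate of convergence of the difference-of-convex algorithm (DCA), *J. Optimization Theory and Applications*, **202** (2024), 475-496.

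[2] P. Assouad, Plongements lipschitziens dans $R^n$, *Bull. Soc. Math. France*, **111** (1983), 429-448.

[3] S. Banert and R.I. Boţ, A general double-proximal gradient algorithm for d.c. programming, *Mathematical Programming*, **178** (2019), 301-326.

[4] S.M. Bates, Toward a precise smoothness hypothesis in Sard's theorem, *Proc. Amer. Math. Soc.*, **117** (1993), 279-283.

[5] J. Bolte, T. Le, É. Moulines and E. Pauwels, Inexact subgradient methods for semialgebraic functions, arXiv:2404.19517, (2024).

[6] R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh and D. Shah, Gradient descent for low-rank functions, arXiv:2206.08257, (2022).

[7] L.C. Evans and R.F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, Boca Raton, (1992).

[8] S. Gratton and Ph.L. Toint, Iteration complexity of the Difference-of-Convex Algorithm for unconstrained optimization: a simple proof, arXiv:2601.15970, (2026).

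[9] O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control and Optimization*, **29** (1991), 403-419.

[10] H. Konno, P.T. Thach and H. Tuy, *Optimization on Low Rank Nonconvex Structures*, Kluwer, Dordrecht, (1997).

[11] H.A. Le Thi, V.N. Huynh and T. Pham Dinh, Convergence analysis of difference-of-convex algorithm with subanalytic data, *J. Optimization Theory and Applications*, **179** (2018), 103-126.

[12] A. Moudafi and P.-E. Maingé, On the convergence of an approximate proximal method for DC functions, *J. Computational Mathematics*, **24** (2006), 475-480.

[13] D. Pavlica and L. Zajíček, Morse-Sard theorem for d.c. functions and mappings on $R^2$, *Indiana Univ. Math. J.*, **55** (2006), 1195-1207.

[14] T. Pham Dinh and H.A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, *Acta Math. Vietnamica*, **22** (1997), 289-355.

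[15] R. Ríos-Zertuche, Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions, arXiv:2007.11699, (2020).

[16] T. Rotaru, P. Patrinos and F. Glineur, Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent, *Proceedings of Machine Learning Research*, **258** (2025), 4114-4122.

[17] W. Sun, R.J.B. Sampaio and M.A.B. Candido, Proximal point algorithm for minimization of DC function, *J. Computational Mathematics*, **21** (2003), 451-462.

[18] H. Whitney, A function not constant on a connected set of critical points, *Duke Math. J.*, **1** (1935), 514-517.

[19] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.*, **264** (1983), 495-515.
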